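# Comparing Multivariate Decision Trees: A Succinctness Dichotomy for Explainable Finite-Domain Languages

Claude

*Autonomous unpublished manuscript*

We determine when one language of splits gives exponentially smaller multivariate decision trees than another. Languages are over a finite domain, are closed under complement and contain all unary relations. Let $\mathcal L$ be either finite or *explainable*. The latter is an algebraic condition which, unless P = NP, says that weak abductive explanations can be recognised in polynomial time for every finite sublanguage. For every language $\mathcal K$, either all $\mathcal K$-trees have equivalent $\mathcal L$-trees of quasi-polynomial size (polynomial if $\mathcal K$ is finite), or some linear-size $\mathcal K$-trees on $n$ features require $\mathcal L$-trees of size $2^{\Omega(n)}$. A quantifier-free definability criterion decides which case holds. The main tool is a density Hales–Jewett theorem with exponential bounds for sets closed under a conservative cyclic operation. We also show that a quasi-polynomial blow-up can be necessary, and we list the explainable boolean languages up to quasi-polynomial equivalence.

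## 1 Background

Multivariate splits are used in order to obtain smaller decision trees, but they can make decisions hard to explain. Carbonnel, Cooper, Hebrard, Morales and Marques-Silva [7] classified the boolean languages of splits for which explanation remains tractable, and extended the classification to threshold literals over ordered domains. They asked whether their star-nested Horn and square 2CNF languages give a substantial theoretical gain over classical trees. We study the general question about size: what is lost by choosing one explainable language instead of any other language?

Fix a finite domain $D$ of size $d\ge2$. Throughout, a *language* is a set of relations over $D$, possibly infinite, which is closed under complement and contains every unary relation. When we describe a language by listing relations, their complements and the unary relations are understood.

An *$\mathcal L$-tree* is a binary decision tree whose tests apply relations of $\mathcal L$ to lists of features, with repetitions allowed. Its *size* is its number of leaves. A set of features is a *weak abductive explanation* of a decision if their values alone force that decision. The problem of recognising such sets for $\mathcal L$-trees is denoted wAXpDT($\mathcal L$).

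Fix an odd prime $p>d$. An operation $c:D^p\to D$ is *cyclic* if $c(x_1,\dots,x_p)=c(x_2,\dots,x_p,x_1)$. It is a *polymorphism* of $\mathcal L$ if every relation of $\mathcal L$ is closed under its coordinatewise application. Since $\mathcal L$ contains all unary relations, a polymorphism is *conservative*: it always returns one of its arguments. In particular it is idempotent.

**Definition 1.** A language is *explainable* if it has a cyclic polymorphism of arity $p$.

Known results justify the name. For our languages, wAXpDT($\mathcal L$) is polynomial-time Turing equivalent to CSP($\mathcal L$) [7, Section 3]. For finite $\mathcal L$ it is therefore in P if $\mathcal L$ is explainable, and NP-hard otherwise [2, 5]. As there are finitely many $p$-ary operations, a language is explainable exactly when all its finite sublanguages are. Our size bounds use no complexity assumption.

**Definition 2.** A relation $R\subseteq D^r$ is *$\mathcal L$-definable* if, for every non-empty $E\subseteq D$, the set $R\cap E^r$ is the set of solutions in $E^r$ of a conjunction of $\mathcal L$-constraints whose arguments are among $x_1,\dots,x_r$ and the constants of $E$. We write $\mathcal K\preceq\mathcal L$ if every relation of $\mathcal K$ is $\mathcal L$-definable.

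The set $E$ appears because a tree can use a value as a constant only after finding a feature with that value. Our main result, Theorem 2, states that if $\mathcal L$ is finite or explainable, then $\mathcal K\preceq\mathcal L$ gives a quasi-polynomial simulation and its failure gives an exponential separation. Some hypothesis on $\mathcal L$ is needed.

**Example 1.** Over $\{0,1\}$, let $\mathcal K$ consist of all linear inequalities and $\mathcal L$ of those with non-negative weights. An $\mathcal L$-constraint on two variables which holds at $00$ and $11$ also holds at $01$. Hence $x\ge y$ is not $\mathcal L$-definable. Nevertheless, an $\mathcal L$-tree can first determine $\sum_i x_i$ and then add a large multiple of this known sum to every later test. So $\mathcal L$-trees simulate $\mathcal K$-trees with a blow-up of only $n+1$.

The difficulty is to show that no explainable language allows such a shortcut, even though its tests may involve all the features at once.

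Comparing representations by succinctness is a central theme of knowledge compilation [8]. The closest classification is that of Berkholz, Mengel and Wilhelm [4], who determine which finite constraint languages compile efficiently into certain fixed formats, such as DNNF. Here the target language varies as well. Particular families of tests have also been studied, including bounded conjunctions [9] and monotone functions [1]. Bulín and Kompatscher [6] study the length of definitions in which existential quantifiers are allowed.

Section 2 gives the simulation. Section 3 proves the combinatorial theorem behind the lower bound, and Section 4 deduces the dichotomy. Section 5 applies it to the languages of [7].

## 2 Simulating One Language by Another

**Lemma 1.** *Let $q\ge1$. Suppose that, for every non-empty $E\subseteq D$, every $\mathcal K$-test on $n$ features is equivalent on $E^n$ to a conjunction of at most $q$ $\mathcal L$-constraints with constants from $E$. Then a $\mathcal K$-tree of size $s$ has an equivalent $\mathcal L$-tree of size at most $(n+1)^d s^{\log_2(q+1)}$.*

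*Proof.* For each $a\in D$, scan the features until one with value $a$ is found. This gives at most $(n+1)^d$ leaves. At each reachable leaf we know the set $E$ of values that occur, and a feature which can stand for each of them.

Now simulate the given tree recursively. Suppose the root has subtrees of sizes $s_0\le s_1$. Express the condition leading to the larger subtree as a conjunction, and test its conjuncts in turn. This uses one copy of the simulation of the larger subtree and at most $q$ copies of that of the smaller. For $\alpha=\log_2(q+1)\ge1$ we have
$$(s_0+s_1)^\alpha-s_1^\alpha\ \ge\ (2^\alpha-1)s_0^\alpha=qs_0^\alpha,$$
so the simulation has size at most $s^\alpha$ by induction. □

When both languages are infinite, we must bound $q$. Fix a conservative cyclic operation $c$ of arity $p$. A set of tuples is *closed* if it is closed under $c$, and $\langle X\rangle$ denotes the smallest closed set containing $X$.

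We use the following consequence of Zhuk's theory of strong subalgebras [14, Theorem 3.3, Lemma 3.4 and Theorem 3.5(3)]. Every $A\subseteq D$ with $|A|\ge2$ satisfies at least one of the following.

* **(a)** There is a non-empty $A'\subsetneq A$ with this property: if $G\subseteq A^l$ is closed, its unary projections all equal $A$, and its binary projections all meet $A'\times A'$, then $G$ meets $(A')^l$.
* **(b)** The algebra $(A,c)$ has a quotient $A/\theta$ with at least two elements which can be identified with a vector space over a prime field so that $x-y+z$ is a term operation.

**Lemma 2.** *There is a polynomial $\rho$ such that every family of at least $\rho(n)$ points of $D^n$ has two disjoint non-empty subfamilies whose closures meet.*

*Proof.* We maintain a box $A_1\times\dots\times A_n$ and a family of points in it which are generated by pairwise disjoint parts of the original family. Process the sets $A\subseteq D$ with $|A|\ge2$ in order of non-increasing size. The stage for $A$ strictly shrinks every factor indexed by $I=\{j:A_j=A\}$.

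Define the *signature* of a non-empty subfamily $Y$ as follows. In case (a), it is the list of projections of $\langle Y\rangle$ onto one or two coordinates of $I$. In case (b), it is the image of $\langle Y\rangle$ in $(A/\theta)^I$, which is an affine subspace. Chains of signatures have at most $\sigma=O(n^2)$ members. By greedy selection, every family has a subfamily of at most $\sigma$ points with the same signature.

Repeatedly remove such a subfamily from the remaining points. From $M$ points we obtain at least $M/\sigma$ groups with weakly decreasing signatures, so at least $M/\sigma^2$ groups share a signature. We replace each of these groups by one point that it generates, and discard the others.

In case (b), choose these points to have the same image in $(A/\theta)^I$.

In case (a), let $I_0\subseteq I$ be the set of coordinates whose common projection is $A$. Take a maximal $I_1\subseteq I_0$ on which all binary projections meet $A'\times A'$. Each group generates a point with values in $A'$ on $I_1$. By maximality, its values on $I_0\setminus I_1$ lie in $A\setminus A'$. On $I\setminus I_0$ they lie in the common proper projections.

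In both cases the factors shrink as required. After at most $2^d$ stages the box is a single point. If we start with $2\sigma^{2^{d+1}}$ points, at least two survive. □

**Proposition 1.** *Let $\mathcal L$ be finite or explainable, and let $\mathcal K\preceq\mathcal L$. Then the hypothesis of Lemma 1 holds with $q$ polynomial in $n$, and with $q$ constant if $\mathcal K$ is finite.*

*Proof.* The claim for finite $\mathcal K$ is immediate. In general, express a $\mathcal K$-test on $E^n$ as an irredundant conjunction $H_1\wedge\dots\wedge H_q$. If $\mathcal L$ is finite, only polynomially many different constraints are available.

If $\mathcal L$ is explainable, with cyclic polymorphism $c$, we follow Levi's derivation of Helly's theorem from Radon's [12]. By idempotence, each $H_j$ defines a closed subset of $E^n$. The complement of the test is also definable, and hence closed. For each $j$ choose $y_j\in E^n$ violating $H_j$ and no other conjunct.

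If $q\ge\rho(n)$, two disjoint subfamilies of the $y_j$ generate a common point $z$. Each $H_j$ holds throughout at least one of the two subfamilies, so $z$ satisfies the test. But every $y_j$ lies in the closed complement of the test, so $z$ does too. This contradiction shows that $q<\rho(n)$. □

## 3 Lines in Closed Sets: The Algebraic Approach

Let $B$ be a finite set. For $x\in B^m$, $J\subseteq[m]$ and $b\in B$, write $x[J\to b]$ for the result of replacing the entries in $J$ by $b$. A *line* is a set $\{x[J\to b]:b\in B\}$ with $J\neq\emptyset$.

The density Hales–Jewett theorem says that sets without lines have density tending to zero [10]. The decay can be slow: the middle layer of $\{0,1\}^m$ has no line and has density $\Theta(m^{-1/2})$. We prove exponential decay for closed sets.

The plan is as follows. In a dense set, most coordinates of a typical point can be changed at the price of side effects on a few other coordinates. The operation $c$ lets us confine these side effects to a vector space over $\mathbb F_2$. We then combine many changes so that their side effects cancel.

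### 3.1 Blocked Coordinates

Let $Y\subseteq B^n$, $x\in B^n$ and $Z\subseteq[n]$. A coordinate $i\notin Z$ is *blocked for $(x,Z)$* if, for some $b\in B$, no point of $Y$ has value $b$ at $i$ and agrees with $x$ outside $Z\cup\{i\}$. A blocked coordinate stays blocked when $Z$ shrinks. A *$\delta$-random* set contains each coordinate independently with probability $\delta$.

The next lemma uses no algebra. Its proof adapts the random-order argument of Paturi, Pudlák and Zane [13].

**Lemma 3.** *Let $\mu$ be a distribution of full support on $B$, and let $\gamma,\delta\in(0,1)$. There is $\alpha>0$ such that, for all large $n$ and all $Y\subseteq B^n$,*
$$\Pr[\,x\in Y\text{ and more than }\gamma n\text{ coordinates are blocked for }(x,Z)\,]\le2^{-\alpha n},$$
*where $x\sim\mu^n$ and $Z$ is an independent $\delta$-random set.*

*Proof.* Generate $Z$ as an initial segment, of binomially distributed length, of a random ordering $\pi_1,\dots,\pi_n$. Put $h=\lfloor\delta n/2\rfloor$. By the Chernoff bound, $|Z|\ge h$ except with probability at most $e^{-\delta n/8}$. Call step $j$ *tight* if $\pi_j$ is blocked for $(x,\{\pi_1,\dots,\pi_{j-1}\})$.

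First fix $x$. Call step $j$ successful if it is tight, or if at most $\gamma n$ coordinates are blocked for $(x,\{\pi_1,\dots,\pi_{j-1}\})$. Given the earlier steps, it is successful with probability at least $\gamma$. Thus at least $\gamma h/2$ of the first $h$ steps are successful, except with probability at most $e^{-\gamma h/8}$. If the event in the statement occurs and $|Z|\ge h$, these successful steps are all tight.

Now fix $\pi$ instead, and reveal $x$ in the order $\pi_n,\dots,\pi_1$. Whether step $j$ is tight is known before $x_{\pi_j}$ is revealed. If it is tight, some value of $x_{\pi_j}$ is incompatible with $x\in Y$. So the probability that $x\in Y$ and at least $\gamma h/2$ steps are tight is at most $(1-\min_b\mu(b))^{\gamma h/2}$. Adding the three bounds proves the lemma. □

### 3.2 Confining Side Effects

For the rest of Section 3, $B\subseteq D^r$ is a non-empty closed relation, on which $c$ acts coordinatewise.

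A *translation* is a map $x\mapsto c(x,b_2,\dots,b_p)$ with *parameters* $b_i\in B$. Let $T_h$ be the operation of arity $p^h$ obtained by composing $c$ along a complete $p$-ary tree of depth $h$. Idempotence and cyclicity give the following fact.

> (∗) Let $\varphi$ be a composition of $h$ translations. For each argument position of $T_h$, the other positions can be filled with parameters of these translations so that the resulting unary map is $\varphi$.

A non-empty set $B\cap(A_1\times\dots\times A_r)$ is *flat* if each $A_j$ is either a singleton or a pair on which $c$ is addition modulo 2. Singletons are flat. A flat set is closed, and it embeds in $\mathbb F_2^r$ so that $c$ becomes the sum of its arguments.

The next lemma is in the spirit of the pointed operations of [3], with a flat set in place of a point.

**Lemma 4.** *Some composition $\varphi$ of translations maps $B$ into a flat set $N$.*

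*Proof.* Choose $\varphi$ to minimise the sum of the sizes of the $r$ projections of $\varphi(B)$. Let $A$ be one of these projections. Any parameters from $A$ lift to parameters from $B$, and a further translation cannot enlarge any projection. By minimality, every map $x\mapsto c(x,a_2,\dots,a_p)$ with $a_i\in A$ is injective on $A$.

Suppose that $a,b,e\in A$ are distinct. By conservativity, $x\mapsto c(x,a,b,\dots,b)$ permutes $\{a,b\}$, and so it fixes $e$. Likewise $x\mapsto c(x,b,\dots,b,e)$ fixes $a$. Then
$$e=c(e,a,b,\dots,b)=c(a,b,\dots,b,e)=a,$$
a contradiction. So $|A|\le2$. If $|A|=2$, changing any one argument of $c$ within $A$ changes its value, and hence $c$ is addition modulo 2 on $A$. □

A *frame* $F$ consists of a set $Z\subseteq[m]$ and a flat set $N_j$ for each $j\in Z$. For $C\subseteq B^m$ put
$$C/F=\Big\{u\in B^{[m]\setminus Z}:(u,z)\in C\text{ for some }z\in\prod_{j\in Z}N_j\Big\}.$$
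Let $\operatorname{int}_t(G)$ be the set of points whose Hamming ball of radius $t$ is contained in $G$.

If $C$ is closed, so is $C/F$. If $G$ is closed, so is $\operatorname{int}_t(G)$. Indeed, it is the intersection of the preimages of $G$ under the maps which overwrite at most $t$ coordinates by constants, and these maps commute with $c$.

**Lemma 5.** *For every $t\ge0$ there is a distribution $\nu$ of full support on $B$ with the following property. For every $\eta\in(0,1/2)$ there is $\varepsilon>0$ such that, for all large $m$, every closed $C\subseteq B^m$ with $|C|\ge2^{-\varepsilon m}|B|^m$ has a frame $F$ with $|Z|\le\eta m$ and*
$$\nu^{m-|Z|}\big(\operatorname{int}_t(C/F)\big)\ge2^{-\eta m}.$$

*Proof.* For $t=0$, take the uniform distribution and the empty frame. Suppose that the lemma holds for $t$ with a distribution $\mu$.

Let the map $\varphi$ of Lemma 4 be a composition of $h$ translations, and put $T=T_h$ and $P=p^h$. For each $l\in[P]$, let $\kappa_l$ be a filling of the positions other than $l$ which gives $\varphi$, as in (∗). Let $\nu$ be the image of $\mu^P$ under $T$. It has full support because $T$ is idempotent.

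Given $\eta$, choose $\delta>0$ so small that $3P\delta\le\eta/2$ and, for large $m$, there are at most $2^{\eta m/2}$ frames with at most $3P\delta m$ coordinates. Apply the induction hypothesis with a number $\eta'\le\eta/2$ specified below. This gives a frame $F$ and a closed set $Y=\operatorname{int}_t(C/F)$, on $n\ge m/2$ coordinates, with $\mu^n(Y)\ge2^{-\eta'm}$.

Draw $x^1,\dots,x^P$ independently from $\mu^n$. Independently give each coordinate at most one label from $[P]$, each label having probability $\delta$. Let $Z_l$ be the set of coordinates labelled $l$ at which the points other than $x^l$ spell $\kappa_l$. The sets $Z_l$ are pairwise disjoint. Each $Z_l$ is independent of $x^l$, and is $\delta_l$-random for a constant $\delta_l\in(0,\delta]$. Let $X_l$ be the set of coordinates blocked for $(x^l,Z_l)$ with respect to $Y$.

Consider the event
$$\mathcal E:\qquad x^l\in Y,\quad |X_l|\le\delta n,\quad |Z_l|\le2\delta n\qquad\text{for all }l.$$
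By Lemma 3 and the Chernoff bound, $\Pr[\mathcal E]\ge2^{-P\eta'm}-2^{-\alpha m}$ for large $m$, where $\alpha>0$ does not depend on $\eta'$. Choose $\eta'$ with $P\eta'<\min(\alpha,\eta/2)$. Then $\Pr[\mathcal E]\ge2^{-\eta m/2}$ for large $m$.

Let $y=T(x^1,\dots,x^P)$, which has distribution $\nu^n$. Define a frame $F'$ on $Z'=\bigcup_l(X_l\cup Z_l)$ by using the flat set $N$ on $\bigcup_lZ_l$, and $\{y_j\}$ at every other $j\in Z'$.

Suppose that $\mathcal E$ occurs, and take $i\notin Z'$ and $b\in B$. For each $l$ there is $\tilde x^l\in Y$ which has value $b$ at $i$ and agrees with $x^l$ outside $Z_l\cup\{i\}$. The point $T(\tilde x^1,\dots,\tilde x^P)$ belongs to $Y$ and has value $b$ at $i$. At $j\in Z_l$ its value is $\varphi(\tilde x^l_j)\in N$, since only the $l$th argument has changed there. Elsewhere it agrees with $y$. Hence the restriction of $y$ to the complement of $Z'$ lies in $\operatorname{int}_1(Y/F')$.

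Some fixed frame $F'$ occurs together with $\mathcal E$ with probability at least $2^{-\eta m}$. For this frame, $\operatorname{int}_1(Y/F')$ has $\nu$-product measure at least $2^{-\eta m}$.

Finally, $\operatorname{int}_1(Y/F')\subseteq\operatorname{int}_{t+1}(C/(F\cup F'))$: after one change a point extends through $F'$ to a point of $Y$, and that point tolerates $t$ further changes. The frame $F\cup F'$ has at most $\eta m$ coordinates. □

### 3.3 Combining Changes

**Lemma 6.** *There are $a\in B$ and $t\ge1$ with the following property. Let $C\subseteq B^m$ be closed, let $F$ be a frame on $Z$, and let $y\in\operatorname{int}_t(C/F)$. Then there are a point $o\in C$, equal to $a$ outside $Z$, and vectors $v_i\in\mathbb F_2^{r|Z|}$ for $i\notin Z$, such that whenever $\sum_{i\in J}v_i=0$, replacing $o_i$ by $y_i$ for all $i\in J$ gives a point of $C$.*

*Proof.* An *ideal* of a closed set $A$ is a non-empty $I\subseteq A$ with $c(I,A,\dots,A)\subseteq I$. Ideals are closed. Choose a chain $B=B_0\supset B_1\supset\dots\supset B_q=B'$ in which each set is an ideal of its predecessor and $B'$ has no proper ideal. There is $h\ge1$ such that:

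> (∗∗) For all $u\in B$ and $w\in B'$, some composition of exactly $h$ translations with parameters in $B'$ sends $u$ to $w$.

Indeed, $x\mapsto c(x,w,\dots,w)$ maps each $B_j$ with $j<q$ into $B_{j+1}$, so we can reach $B'$. The elements reachable from a given element of $B'$ form an ideal of $B'$, so they include $w$. The same translation fixes $w$, so all the compositions can be padded to a common length. Put $t=p^h$ and choose any $a\in B'$.

Let $G=C/F$ and $U=\prod_{i\notin Z}(\{y_i\}\cup B')$. We first show that $U\subseteq G$, by induction on the distance of $u\in U$ from $y$. Distances at most $t$ are covered by hypothesis. Otherwise choose $t$ coordinates $i_1,\dots,i_t$ where $u$ differs from $y$. By (∗) and (∗∗), for each $l$ there is a $t$-tuple, with $y_{i_l}$ in position $l$ and elements of $B'$ elsewhere, which $T_h$ sends to $u_{i_l}$. Define $u^1,\dots,u^t$ to spell this tuple at coordinate $i_l$, for each $l$, and to agree with $u$ at all other coordinates. Each $u^l$ lies in $U$ and is closer to $y$ than $u$ is. Hence $u=T_h(u^1,\dots,u^t)\in G$.

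Embed $\prod_{j\in Z}N_j$ in $V=\mathbb F_2^{r|Z|}$. For $u\in G$, let $M(u)$ be the non-empty set of $z\in\prod_{j\in Z}N_j$ with $(u,z)\in C$. Then
$$M(u^1)+\dots+M(u^p)\subseteq M(c(u^1,\dots,u^p)).\tag{1}$$
Since $p$ is odd and at least 3, each $M(u)$ is a coset of a subspace $W(u)$. Moreover, (1) gives $W(u^1)\subseteq W(c(u^1,\dots,u^p))$.

Write $u_I=y[I\to a]$. Choose $z_0\in M(y)$, and choose $v_i$ with $z_0+v_i\in M(u_{\{i\}})$. We claim that
$$z_0+\sum_{i\in I}v_i\in M(u_I)\qquad\text{for all }I\subseteq[m]\setminus Z.\tag{2}$$
Fix $I$, and let $G_I$ be the closed set of points of $G$ which agree with $y$ outside $I$. By (∗∗), every $u\in G_I$ can be sent to $u_I$ by $h$ coordinatewise translations with parameters in $U\cap G_I$. Therefore $W(u)\subseteq W(u_I)$. So $\psi(u)=M(u)+W(u_I)$ defines a map $G_I\to V/W(u_I)$, and by (1) this map turns $c$ into addition.

For $I'\subseteq I$ and $i\in I\setminus I'$, cyclicity gives
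$$c(u_{I'\cup\{i\}},y,y,\dots,y)=c(u_{I'},u_{\{i\}},y,\dots,y).$$
Applying $\psi$ yields $\psi(u_{I'\cup\{i\}})=\psi(u_{I'})+v_i$. Since $\psi(u_I)=M(u_I)$, this proves (2).

Let $o$ have value $a$ outside $Z$, and $z_0+\sum_{i\notin Z}v_i$ on $Z$. The lemma follows from (2), applied to $I=[m]\setminus(Z\cup J)$. □

### 3.4 The Line Theorem

**Theorem 1.** *Let $c$ be a conservative cyclic operation of odd arity at least 3 on $D$, and let $B\subseteq D^r$ be non-empty and closed. There is $\varepsilon>0$ such that, for all large $m$, every closed $C\subseteq B^m$ with $|C|\ge2^{-\varepsilon m}|B|^m$ contains a line.*

*Proof.* Lemmas 4–6 used nothing about $p$ except that it is odd and at least 3. Take $a$ and $t$ from Lemma 6, and then $\nu$ from Lemma 5. Put $k=|B|$ and $\beta=\min_b\nu(b)$. Choose $\eta\in(0,1/2)$ with
$$kr\eta<\beta/4\qquad\text{and}\qquad(2k)^{k\eta}<e^{\beta/16}.$$
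Lemma 5 supplies $\varepsilon$ and, for a given $C$, a frame $F$ on $Z$.

Lemma 6 associates a point $o$ with each $y\in\operatorname{int}_t(C/F)$. There are at most $k^{\eta m}$ possible points $o$. So one of them is associated with all the members of a set $Y$ of $\nu$-product measure at least $(2k)^{-\eta m}$.

For $b\in B$, let $\mathcal D_b$ be the family of sets $S\subseteq[m]\setminus Z$ on which some $y\in Y$ is constantly $b$. This family is closed under taking subsets. A $\beta$-random set $S$ can be coupled with a $\nu$-random point $y$ so that $y$ is constantly $b$ on $S$. Hence $\Pr[S\in\mathcal D_b]\ge(2k)^{-\eta m}$.

Harris's inequality [11] states that families closed under subsets are positively correlated under a product measure. Thus
$$\Pr\Big[S\in\bigcap_b\mathcal D_b\Big]\ge(2k)^{-k\eta m}>e^{-\beta m/16}\ge\Pr[\,|S|<\beta m/4\,],$$
where the last step is the Chernoff bound. Fix $S\in\bigcap_b\mathcal D_b$ with $|S|\ge\beta m/4>kr|Z|$.

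For each $b$, choose $y^b\in Y$ which is constantly $b$ on $S$, and let $v_i^b$ be its vectors from Lemma 6. The vectors $(v_i^b)_{b\in B}\in\mathbb F_2^{kr|Z|}$, for $i\in S$, are linearly dependent. So some non-empty $J\subseteq S$ satisfies $\sum_{i\in J}v^b_i=0$ for every $b$. By Lemma 6, $o[J\to b]\in C$ for all $b\in B$. □

## 4 The Succinctness Dichotomy

**Theorem 2.** *Let $\mathcal K$ and $\mathcal L$ be languages over a finite domain of size $d$, each closed under complement and containing all unary relations. Suppose that $\mathcal L$ is finite or explainable.*

1. *If $\mathcal K\preceq\mathcal L$, every $\mathcal K$-tree of size $s$ on $n\ge2$ features has an equivalent $\mathcal L$-tree of size $(n+1)^d s^{O(\log n)}$. If $\mathcal K$ is finite, size $(n+1)^d s^{O(1)}$ suffices.*
2. *Otherwise there are $R\in\mathcal K$ and $\varepsilon>0$ such that the function*
$$f_m=R(\mathbf x_1)\wedge\dots\wedge R(\mathbf x_m),$$
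*on $m$ disjoint blocks of features, has a $\mathcal K$-tree of size $m+1$ but, for all large $m$, no $\mathcal L$-tree of size less than $2^{\varepsilon m}$.*

*Proof.* Part 1 follows from Lemma 1 and Proposition 1.

For part 2, take $R\in\mathcal K$, of arity $r$, and a set $E$ for which Definition 2 fails. Put $B=R\cap E^r$. There is then $e\in E^r\setminus B$ which satisfies every $\mathcal L$-constraint, with constants from $E$, that holds throughout $B$. Since $\mathcal L$ contains the empty unary relation, $B\ne\emptyset$. Testing the blocks in turn gives the required $\mathcal K$-tree.

Consider an accepting leaf of an $\mathcal L$-tree for $f_m$. Let $C$ be the set of inputs in $(E^r)^m$ which reach it, so that $C\subseteq B^m$. These sets cover $B^m$. It suffices to show that each has density $2^{-\Omega(m)}$ in $B^m$.

First, $C$ contains no line. Suppose that $x[J\to b]\in C$ for all $b\in B$. In each constraint on the path to the leaf, substitute the values of $x$ for the blocks outside $J$, and identify the blocks in $J$ with one another. The resulting constraint holds on $B$, and hence at $e$. So $x[J\to e]$ reaches the leaf, although $f_m$ rejects it.

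Suppose that $\mathcal L$ is explainable. Then $C$ is closed under its cyclic polymorphism. If $B$ is also closed, Theorem 1 gives the bound. If $B$ is not closed, the projection of $C$ onto each block is a proper subset of $B$, so $C$ has density at most $(1-1/|B|)^m$.

Suppose instead that $\mathcal L$ is finite, with maximum arity $w$. For each $x\in C$ and each block $i$, some $x[\{i\}\to b]$ with $b\in B$ violates a constraint on the path. That constraint involves at most $w$ blocks, including $i$. If $Z$ avoids these blocks, then $i$ is blocked for $(x,Z)$ with respect to $C$. For a $1/(4w)$-random set $Z$, this has probability at least $3/4$. By Markov's inequality, at least $m/2$ blocks are blocked with probability at least $1/2$. Lemma 3, with $\mu$ uniform and $\gamma=1/3$, now bounds the density of $C$ by $2\cdot2^{-\alpha m}$. □

Every classifier has a classical tree of size at most $d^n$, so the lower bound is optimal up to the constant in the exponent. Its proof uses only that the accepting leaves cover $f_m^{-1}(1)$ by conjunctions. It therefore also bounds the number of rules in any disjunction of $\mathcal L$-conjunctions computing $f_m$, however long the rules are.

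**Example 2.** Let $\mathcal L$ consist of all negative clauses and all Horn clauses with at most three literals. Obtain $\mathcal K$ by adding $x_1\wedge x_2\wedge x_3\to y$. The new clause can be expressed over $\mathcal L$ with one auxiliary variable, so the two languages have the same polymorphisms. However, it excludes a single tuple, so it could be $\mathcal L$-definable only by a single constraint, and no $\mathcal L$-constraint is equivalent to it. Hence $\mathcal K$-trees can be exponentially smaller than $\mathcal L$-trees.

## 5 Consequences for Explainable Languages

**Corollary 1.** *The exponential separation of Theorem 2 holds in each of the following cases:*

1. *$\mathcal L$ is the unary language of classical trees, and some relation of $\mathcal K$ depends on two or more arguments;*
2. *$\mathcal L$ is explainable and $\mathcal K$ is not;*
3. *$\mathcal K$ and $\mathcal L$ are any two different languages among the boolean star-nested Horn, star-nested anti-Horn, affine and square 2CNF languages of [7].*

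*Proof.* For (1), definability with $E=D$ would make both $R$ and its complement cartesian products. This is impossible if $R$ depends on two arguments.

For (2) and (3), note that $\mathcal K\preceq\mathcal L$ makes every polymorphism of $\mathcal L$ a polymorphism of $\mathcal K$. In (3), each of minimum, maximum, minority and majority preserves exactly one of the four languages. □

Case (1) applies in particular to the generalised star-nested Horn and generalised square 2CNF languages, and answers the question about size in [7].

Call $\mathcal K$ and $\mathcal L$ *equivalent* if $\mathcal K\preceq\mathcal L$ and $\mathcal L\preceq\mathcal K$. By Theorem 2, two explainable languages are equivalent exactly when their trees simulate each other in quasi-polynomial size.

**Corollary 2.** *Every explainable boolean language is equivalent to one of the following:*

1. *for some $1\le k\le\infty$ and $0\le l\le k$, the negative clauses with at most $k$ literals, together with the clauses having one positive and at most $l$ negative literals;*
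2. *the dual of such a language;*
3. *for some $1\le k\le\infty$, the equations over $\mathbb F_2$ with at most $k$ variables;*
4. *a subset of $\{x\vee y,\ \neg x\vee y,\ \neg x\vee\neg y,\ x\oplus y\}$.*

*Proof.* By [7, Sections 3 and 4], the language lies within one of the four languages of Corollary 1(3). Only $E=\{0,1\}$ matters in Definition 2.

Call a relation *unate* if it is monotone or antitone in each variable. Each prime implicate of a unate relation is obtained by giving the remaining variables their favourable values. Conversely, the prime implicates define the relation, and the complement of a clause is a conjunction of unary constraints. So a unate relation and its complement can be replaced by their prime implicates. Star-nested relations are unate, by the recursive form in the proof of [7, Proposition 3]. Since constants remove literals from clauses and variables from equations, we obtain cases 1–3.

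It remains to consider a square 2CNF $R$ which is not unate in a variable $x$. It has prime implicates $x\vee u$ and $\neg x\vee v$, and prime implicants $x\wedge v'$ and $\neg x\wedge u'$. Every implicant shares a literal with every implicate, so $u'=u$ and $v'=v$. Thus $R$ is "if $x$ then $v$ else $u$". If $v=\neg u$, this is a binary equation. Otherwise $u$ and $v$ involve different variables, and fixing one of them gives each of the two defining clauses. This yields case 4. □

Square 2CNF trees are thus polynomially equivalent to trees testing single 2-clauses. Star-nested Horn trees are quasi-polynomially equivalent to trees testing single Horn clauses. The latter bound is tight, so Theorem 2(1) cannot be made polynomial for all infinite $\mathcal K$.

**Proposition 2.** *For $s=2^h$, some function of $n=h(2s-1)$ boolean features has a star-nested Horn tree of size $s$, but requires size at least $(s/2)^h=s^{\Omega(\log n)}$ when the tests are clauses.*

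*Proof.* Use $h$ blocks of $2s-1$ features. The condition that a block begins with an odd number of ones is the star-nested Horn formula
$$x_1\wedge(\neg x_2\vee x_3)\wedge(\neg x_2\vee\neg x_4\vee x_5)\wedge\cdots.$$
The exclusive-or of these $h$ conditions has a tree of size $2^h$.

Restrict attention to inputs whose $i$th block is $v_i$ ones followed by zeros, where $0\le v_i<2s$. The function becomes $\sum_iv_i\bmod2$. The inputs which falsify a given clause form a product of intervals.

Partition these inputs into the $s^h$ cells $Q=\prod_i\{2u_i,2u_i+1\}$. For a given cell, walk down the tree as follows. Maintain the product of intervals $\Pi$ defined by the clauses declared false so far. Declare the next clause false whenever some point of $Q\cap\Pi$ falsifies it, and true otherwise.

At the end, $Q\cap\Pi$ is a non-empty product set all of whose points reach the same leaf. The parity is constant on it, so it is a single point. Hence the $i$th interval of $\Pi$ either ends at $2u_i$ or begins at $2u_i+1$. The leaf determines $\Pi$, so at most $2^h$ cells lead to each leaf. □

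## 6 Conclusion

For finite-domain languages containing the unary tests, the complexity of explanation is governed by definitions with auxiliary variables. We have shown that the size of trees is governed by definitions without them, provided the target language is finite or explainable. In that setting, the worst-case cost of changing language is either at most quasi-polynomial or fully exponential.

Three questions remain open. For infinite $\mathcal K$, we have not characterised when the simulation is polynomial. We have not treated languages which omit some unary tests; a first step would be to extend Theorem 1 to all idempotent cyclic operations. Finally, our bounds concern exact representation, and it would be useful to know which separations survive when a tree may misclassify a small fraction of the data.
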